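\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\h}{\hspace*{0.2in}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\fl}[1]{\lfloor #1 \rfloor}

\begin{document}
\title{The Exact Worst-Case Length of Shortest Paths to Stability for the Stable Marriage Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Worst-Case Length of Shortest Paths to Stability}
\institute{}
\maketitle

\begin{abstract}
Roth and Vande Vate showed that every matching can be made stable by satisfying blocking pairs one at a time, with the abandoned partners left single. For $n$ men and $n$ women their path has length $O(n^3)$. Ackermann et al., and Garg and Hu with a different set of moves, gave paths of length $O(n^2)$. We show that for strict preferences $\fl{(3n-1)/2}$ blocking pairs always suffice, and that for every $n$ some instance requires this many. For $m$ men and $w>m$ women the exact value is $\fl{3m/2}$. Given the preference lists and rank tables, a path within these bounds can be computed in $O(m^2+w)$ time. The method also gives the tight bound $\fl{3s/2}$ for roommates instances that have a stable matching with $s$ pairs. Finally, finding a shortest path in a given marriage instance is NP-hard, but one of at most twice the shortest length can be found in polynomial time.
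\end{abstract}

\section{Introduction}
The Stable Matching Problem \cite{gs} models assignment tasks in which both sides have preferences; see the books \cite{gi,knuth,manlove,rs}. There are $m$ men and $w\ge m$ women, and each of them ranks the acceptable members of the other side in strict order. A man and a woman block a matching if each would rather have the other than keep their present situation. A matching is stable if no pair blocks it.

When participants arrive or preferences change, a matching is usually already in place and has to be repaired. The elementary repair is to \emph{satisfy} a blocking pair: its two members are matched, and their former partners become single. A sequence of such moves that ends in a stable matching is a \emph{path to stability}. Every move disturbs the system, so we want the path to be short. Let $L(m,w)$ be the least number such that, in every instance with $m$ men and $w$ women, every matching of acceptable pairs has a path to stability with at most $L(m,w)$ moves.

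Satisfying blocking pairs can lead to a cycle \cite{knuth}, but Roth and Vande Vate (RVV) \cite{rvv} proved that a path to stability always exists. For $m=w=n$ their path has length $O(n^3)$. Ackermann et al.\ \cite{ackermann} gave a path of at most $2mw$ moves, each of which is a best response of a woman. Garg and Hu \cite{gh} traverse a lattice of proposal vectors and reach a stable matching in at most $2m^2$ steps and $O(m^2+w)$ time. In terms of matchings, their steps are of two kinds:
\begin{enumerate}
\item[(i)] a man who is single, or whose partner is in a blocking pair, moves to a woman who accepts him;
\item[(ii)] a woman satisfies her best blocking pair.
\end{enumerate}

In this paper, we determine $L(m,w)$ exactly. For all $1\le m\le w$,
\begin{equation}\label{eq:main}
L(m,w)=\begin{cases}\fl{(3m-1)/2} & \text{if } w=m,\\ \fl{3m/2} & \text{if } w>m.\end{cases}
\end{equation}
This is smaller than the bound of \cite{gh} by a factor of order $m$, and our algorithm has the same running time. Every move on our path satisfies a blocking pair, as in the RVV mechanism. The choice of moves matters: we show that a path made only of steps (i) and (ii) may need $m^2$ steps.

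We propose two algorithms. Algorithm $\sigma$ takes a stable matching as a \emph{target} and moves towards it. The only obstacles are certain alternating cycles, which we call \emph{frozen}. The algorithm spends at most one extra move on each frozen cycle, and orders its moves so that no pair of the target is created twice. It may stop before it reaches the target. Algorithm $\pi$ then changes the target once, by a run of the Gale--Shapley (GS) algorithm on the remaining cycles, and calls Algorithm $\sigma$ again. The second call always succeeds.

The closest earlier work in method is that of Diamantoudi, Miyagawa and Xue \cite{dmx}. They extended the RVV theorem to roommates instances that have a stable matching, and the idea of fixing a stable matching and increasing the overlap with it is theirs. Their theorem asserts a finite path, although an overlap argument of this kind can already be made to give a linear bound with a larger constant. The order of the moves and the change of target are what give the exact value, which to our knowledge was not known. Bir\'o and Norman \cite{bn} gave another proof of the theorem of \cite{dmx}, which also bounds the number of steps. Paths of linear length are known in the different model with payments \cite{bbgkp}. Rudov \cite{rudov} characterized the markets in which every stable matching can be reached from every unstable one. In general a prescribed target need not be reachable.

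Our contributions are as follows. Preferences are strict throughout.
\begin{itemize}
\item We prove (\ref{eq:main}). The upper bound allows incomplete lists, and the lower bound holds even for complete lists and a unique stable matching (Theorems \ref{thm:marriage} and \ref{thm:tight}).
\item We prove a finer bound for both marriage and roommates instances. If some stable matching has $s$ pairs, of which $d$ are missing from the initial matching, then
\[ f(s,d)=\fl{d/2}+\min\{s,\fl{3d/2}\} \]
moves suffice. This is tight for all $0\le d\le s$ (Theorems \ref{thm:pi} and \ref{thm:tight}).
\item We show that for $w=m+1$ the steps of \cite{gh} and the one-sided best responses of \cite{ackermann} can require $m^2$ moves (Theorem \ref{thm:quadratic}).
\item For marriage instances, we show that finding a shortest path is NP-hard. We give a polynomial-time $2$-approximation that ends in a stable matching sharing as many pairs as possible with the initial matching (Theorems \ref{thm:hard} and \ref{thm:approx}).
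\end{itemize}

\section{Matchings Relative to a Target}\label{sec:model}
An \emph{instance} is a simple graph $(V,E)$ in which every vertex, or \emph{agent}, ranks its neighbors in strict order. The edges are the acceptable pairs, and pairs $(u,v)$ are unordered. This is the roommates model. In a \emph{marriage instance} the graph is bipartite, and its sides are the men and the women. The preference lists are in memory, and the ranks of an edge at its two ends can be read in constant time.

For a matching $M\subseteq E$, let $M(u)$ be the partner of $u$, with $M(u)=u$ if $u$ is single. We write $x>_u y$ if $u$ prefers $x$ to $y$. Every agent prefers any neighbor to being single. An edge $(u,v)$ \emph{blocks} $M$ if $v>_u M(u)$ and $u>_v M(v)$. A \emph{move} satisfies a blocking pair $(u,v)$: it deletes the pairs of $M$ that contain $u$ or $v$, and adds $(u,v)$.

We use the following classical facts \cite{gs,irving,gi,manlove}. All stable matchings of an instance have the same size, and one can be found in $O(|V|+|E|)$ time if one exists. A marriage instance with sides $A$ and $B$ has an \emph{$A$-optimal} stable matching, which every agent of $A$ likes at least as much as any other stable matching. The GS algorithm finds it in $O(|V|+|E|)$ time. We also use the Blocking Lemma, which Gale and Sotomayor attribute to Hwang.

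\begin{lemma}[Blocking Lemma \cite{gsot,rs}]\label{lem:blocking}
Let $T$ be the $A$-optimal stable matching of a marriage instance with sides $A$ and $B$. Let $N\subseteq E$ be a matching such that $A'=\{a\in A: N(a)>_a T(a)\}$ is nonempty. Then $N$ has a blocking pair $(a,b)$ with $a\in A\setminus A'$ and $b\in N(A')$.
\end{lemma}

Fix a stable matching $S$, the \emph{target}, and call its pairs \emph{target pairs}.

\begin{definition}[ahead, behind, settled]
In a matching $M$, an agent $u$ is \emph{ahead} if $M(u)>_u S(u)$, \emph{behind} if $S(u)>_u M(u)$, and \emph{settled} if $M(u)=S(u)$.
\end{definition}

The edges of the symmetric difference $M\sd S$ form disjoint alternating paths and cycles, which we call the \emph{components} of $M$. An agent lies on a component if and only if it is not settled.

\begin{definition}[frozen]
A component of $M$ is \emph{frozen} if none of its target pairs blocks $M$.
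\end{definition}

The next lemma uses the counting argument familiar from the decomposition lemma for two stable matchings \cite{knuth,rs}.

\begin{lemma}\label{lem:frozen}
A frozen component is a cycle on which agents are alternately ahead and behind. It contains at least two target pairs.
\end{lemma}
\begin{proof}
Let $X$ and $Y$ be the agents of the component who are ahead and behind, respectively. Every $x\in X$ is matched in $M$, and $M(x)$ lies on the component. If $M(x)$ were also ahead, then $(x,M(x))$ would block $S$. Hence $M$ maps $X$ injectively into $Y$. Every $y\in Y$ is matched in $S$, and $S(y)$ lies on the component. If $S(y)$ were also behind, then $(y,S(y))$ would block $M$. Hence $S$ maps $Y$ injectively into $X$.

Both maps are therefore bijections. So every agent of the component has degree two in $M\sd S$, and every edge of the component joins $X$ to $Y$. An alternating cycle in a simple graph has at least four edges. \qed
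\end{proof}

\begin{figure}[t]
\centering
\begin{tabular}{l|lll@{\qquad\qquad}l|lll}
$m_1$ & $w_2$ & $w_1$ & $w_3$ & $w_1$ & $m_1$ & $m_2$ & $m_3$\\
$m_2$ & $w_1$ & $w_3$ & $w_2$ & $w_2$ & $m_2$ & $m_3$ & $m_1$\\
$m_3$ & $w_1$ & $w_2$ & $w_3$ & $w_3$ & $m_3$ & $m_2$ & $m_1$
\end{tabular}
\caption{A marriage instance. Each list starts with the first choice.}\label{fig:example}
\end{figure}

For example, in Fig.~\ref{fig:example} let the target be $\{(m_1,w_1),(m_2,w_2),(m_3,w_3)\}$ and let $M_0=\{(m_1,w_2),(m_2,w_3),(m_3,w_1)\}$. The six agents form one frozen cycle, with the men ahead and the women behind. The only blocking pair is $(m_2,w_1)$.

\section{Algorithm $\sigma$: Moving Towards the Target}
A frozen cycle can only be removed by satisfying a pair outside the target. Some of these pairs merely replace it by a shorter cycle, and the next definition excludes them.

\begin{definition}[opening pair]
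A blocking pair $(u,v)$ of $M$ is an \emph{opening pair} if one of its members, say $v$, is a behind agent of a frozen cycle $C$, and $u$ is not an ahead agent of $C$.
\end{definition}

An opening pair is never a target pair, because $S(v)$ is an ahead agent of $C$. Algorithm $\sigma$, shown in Fig.~\ref{fig:sigma}, makes \emph{opening moves} at line (2) and \emph{target moves} at line (3). It is essential that opening moves have priority.

\begin{figure}[t]
\fbox{\begin{minipage}{0.96\textwidth}\sf
{\bf input}: an instance, a matching $M$, a stable matching $S$\\
{\bf output}: a sequence of moves from $M$, and the matching it reaches\\[1ex]
(1) {\bf while} $M$ has an opening pair or a blocking target pair\\
(2) \h {\bf if} $M$ has an opening pair {\bf then} satisfy one;\\
(3) \h {\bf else} satisfy a blocking target pair;\\
(4) {\bf endwhile};\\
(5) {\bf return} $M$;
\end{minipage}}
\caption{Algorithm $\sigma$.}\label{fig:sigma}
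\end{figure}

We first show that frozen cycles are never created.

\begin{lemma}\label{lem:monotone}
Let $M'$ be obtained from $M$ by satisfying $(u,v)$, which is an opening pair or a blocking target pair. The frozen cycles of $M'$ are exactly the frozen cycles of $M$ that contain neither $u$ nor $v$. Their agents have the same partners in $M$ and $M'$.
\end{lemma}
\begin{proof}
A frozen cycle of $M$ that avoids $u$ and $v$ also avoids $M(u)$ and $M(v)$. Its agents keep their partners, so it is a frozen cycle of $M'$.

For the converse, we claim that $u$ and $v$ lie on no cycle of $M'\sd S$. If $(u,v)$ is a target pair, they are settled in $M'$. Otherwise, let $v$ and $C$ be as in the definition of an opening pair. List $C$ as $b_1,a_1,\ldots,b_\ell,a_\ell$, where $b_1=b_{\ell+1}=v$, $(b_i,a_i)\in S$ and $(a_i,b_{i+1})\in M$. The agents $a_i$ are ahead by Lemma \ref{lem:frozen}, so none of them is $u$. Let $j\ge1$ be the least index with $b_{j+1}\in\{u,v\}$. Then $a_j$ is single in $M'$, and the path $u,b_1,a_1,\ldots,b_j,a_j$ lies in $M'\sd S$. The component containing $u$ and $v$ thus has a single agent and is not a cycle. This proves the claim.

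Now let $C'$ be a frozen cycle of $M'$. By the claim, every agent of $C'$ is matched in $M'$ by a pair other than $(u,v)$, that is, by a pair of $M$. Hence $C'$ is a frozen cycle of $M$ that avoids $u$ and $v$. \qed
\end{proof}

An opening move may break a target pair that was present at the start. The priority rule ensures that it never undoes a target move.

\begin{lemma}\label{lem:permanent}
A pair created by a target move stays in the matching for the rest of the run of Algorithm $\sigma$.
\end{lemma}
\begin{proof}
Suppose that a target pair is satisfied at the matching $M$, and is first broken afterwards by a move made at the matching $M'$. Target pairs are disjoint, so this is an opening move. Let it satisfy $(u,v)$, where $v$ is behind on a frozen cycle $C$ of $M'$. The members of the target pair are settled in $M'$. So the target pair is $(u,S(u))$, and $u\notin C$.

By Lemma \ref{lem:monotone}, $C$ is also a frozen cycle of $M$, and $M(v)=M'(v)$. Since $(u,v)$ blocks $M'$ and $(u,S(u))$ blocks $M$, we have
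\[ u>_v M'(v)=M(v)\qquad\text{and}\qquad v>_u M'(u)=S(u)>_u M(u). \]
Thus $(u,v)$ was an opening pair of $M$. But line (3) is executed only when there is no opening pair, a contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:sigma}
Algorithm $\sigma$ terminates. Suppose that it starts from $M$, makes $o$ opening moves and $g$ target moves, and returns $M'$. Put $s=|S|$, $d=|S\setminus M|$ and $k=|S\setminus M'|$.
\begin{enumerate}
\item[(a)] Every component of $M'$ is a frozen cycle of both $M'$ and $M$. Every blocking pair of $M'$ joins an ahead agent and a behind agent of the same cycle.
\item[(b)] $o\le (d-k)/2$ and $g\le\min\{s-k,\ d-k+o\}$.
\item[(c)] In a marriage instance in which $S$ is a nonempty perfect matching, $o<s/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:monotone}, every opening move destroys at least one frozen cycle of $M$, and none is ever created. By Lemma \ref{lem:permanent}, no target pair is satisfied twice. So the algorithm terminates.

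(a) No target pair blocks $M'$, so all components of $M'$ are frozen. Lemmas \ref{lem:frozen} and \ref{lem:monotone} give the first claim. A blocking pair of $M'$ has a member $v$ who is behind, since otherwise it would block $S$. It is not an opening pair, so its other member is an ahead agent of the cycle through $v$.

(b) The destroyed cycles and the surviving cycles are distinct components of $M$, so together they contain at most $d$ target pairs. The surviving cycles contain exactly $k$, and each destroyed cycle contains at least two. Hence $2o+k\le d$.

The $g$ pairs created by target moves are distinct and lie in $M'\cap S$, so $g\le s-k$. A target move increases the number of target pairs in the matching by one. An opening move decreases it by at most one, because one member of an opening pair is not settled. The total increase is $d-k$, so $g-o\le d-k$.

(c) By (b), $o\le s/2$. Suppose that equality holds. The count in (b) then shows that $M$ has exactly $s/2$ frozen cycles, that they contain all target pairs, and that each opening move destroys exactly one of them. As $S$ is perfect, every agent lies on a frozen cycle. The first move is therefore an opening move $(u,v)$, with $v$ behind on some cycle $C$. The behind agents of $C$ are all on the same side as $v$, so $u$ is not one of them. Nor is $u$ an ahead agent of $C$. Hence $u$ lies on a second frozen cycle, and the move destroys two cycles, a contradiction. \qed
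\end{proof}

\subsection{An Efficient Implementation of Algorithm $\sigma$}
\begin{lemma}\label{lem:time}
Algorithm $\sigma$ can be implemented in $O(|V|+|E|)$ time.
\end{lemma}
\begin{proof}
At the start, label every agent of a frozen cycle with that cycle, and record whether it is ahead or behind. After a move $(u,v)$, erase the labels of the cycles through $u$ and $v$, if any. By Lemma \ref{lem:monotone} the labels remain correct. This takes $O(|V|)$ time in total.

Call a neighbor $v$ of $u$ a \emph{candidate} for $u$ if $v$ is behind on a frozen cycle $C$, $u$ is not an ahead agent of $C$, and $u>_v M(v)$. This can be tested in constant time. By Lemma \ref{lem:monotone}, a neighbor that is not a candidate never becomes one. So the best candidate for $u$ can be found with a pointer that only moves down the list of $u$. All pointer movements take $O(|E|)$ time.

An opening pair exists if and only if some agent $u$ prefers its best candidate to $M(u)$. An agent that fails this test keeps failing it until its partner changes. Likewise, a target pair that does not block cannot do so until the partner of one of its members changes.

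We keep a list $aList$ of agents and a list $sList$ of target pairs that remain to be tested. Initially they contain all agents and all target pairs. We repeatedly remove an element from $aList$, or from $sList$ if $aList$ is empty, and make the corresponding move if its test succeeds. After a move, we append the at most four agents whose partners changed to $aList$, and their target pairs to $sList$. We stop when both lists are empty. There are $O(|V|)$ moves by Theorem \ref{thm:sigma}, and hence $O(|V|)$ tests. \qed
\end{proof}

\section{Algorithm $\pi$: Path to Stability}
Algorithm $\sigma$ may stop at an unstable matching. In the example of Section \ref{sec:model} it makes no move at all. Algorithm $\pi$, shown in Fig.~\ref{fig:pi}, resolves this by choosing a new target on the cycles that remain.

\begin{figure}[t]
\fbox{\begin{minipage}{0.96\textwidth}\sf
{\bf input}: an instance, a matching $M_0$, any stable matching $S$\\
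{\bf output}: a path from $M_0$ to a stable matching\\[1ex]
(1) run Algorithm $\sigma$ from $M_0$ with target $S$, and let $M_1$ be the result;\\
(2) $A$ := the agents ahead in $M_1$; \ $B$ := the agents behind in $M_1$;\\
(3) $H$ := the marriage instance with sides $A$ and $B$, inherited preferences,\\
\h\h and the edges $(a,b)\in E$ with $a\in A$, $b\in B$ and $a\ge_b M_1(b)$;\\
(4) $T$ := the $A$-optimal stable matching of $H$;\\
(5) run Algorithm $\sigma$ in $H$ with target $T$, from $M_1$ restricted to $A\cup B$;\\
(6) {\bf return} the moves of line (1) followed by the moves of line (5);
\end{minipage}}
\caption{Algorithm $\pi$. If $M_1=S$, then $H$ is empty and line (5) makes no move.}\label{fig:pi}
\end{figure}

Put $k=|S\setminus M_1|$. By Theorem \ref{thm:sigma}(a) and Lemma \ref{lem:frozen}, $|A|=|B|=k$, and both $M_1$ and $S$ restrict to perfect matchings of $H$. Outside $A\cup B$, the matchings $M_1$ and $S$ agree. During line (5) the agents of $A\cup B$ are matched only among themselves, so every move in $H$ is also a move in the original instance. Let $S'$ be the matching that agrees with $T$ on $A\cup B$ and with $S$ elsewhere.

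\begin{lemma}\label{lem:retarget}
$T$ is a perfect matching of $H$, and $S'$ is stable in the original instance. Moreover, $|S'\setminus M_0|\le|S\setminus M_0|$.
\end{lemma}
\begin{proof}
The restriction of $S$ is stable in $H$, so $T(a)\ge_a S(a)$ for all $a\in A$. In particular, $T$ is perfect. By the definition of the edges of $H$, it follows that $T(b)\ge_b M_1(b)$ for all $b\in B$. Therefore
\[ S'(x)\ge_x S(x)\ \text{ for } x\notin B,\qquad S'(x)\ge_x M_1(x)\ \text{ for } x\notin A. \]
Suppose that $(u,v)$ blocks $S'$. It does not block $S$, so by the first inequality we may assume that $v\in B$. If $u\in A$, then $u>_v T(v)\ge_v M_1(v)$. So $(u,v)$ is an edge of $H$ that blocks $T$, which is impossible. If $u\notin A$, then by the second inequality $(u,v)$ blocks $M_1$. But it has no member in $A$, contrary to Theorem \ref{thm:sigma}(a). Hence $S'$ is stable.

The $k$ pairs of $S$ inside $A\cup B$ lie on frozen cycles of $M_0$, so none of them is in $M_0$. Replacing them by the $k$ pairs of $T$ cannot increase the number of pairs outside $M_0$. \qed
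\end{proof}

\begin{lemma}\label{lem:second}
The run of Algorithm $\sigma$ at line (5) returns $T$.
\end{lemma}
\begin{proof}
In this proof all notions refer to the instance $H$ and the target $T$. Suppose that the run returns $N\ne T$. By Theorem \ref{thm:sigma}(a), the components of $N$ are frozen cycles that were present at the start of the run. So every $b\in B$ on a component has $N(b)=M_1(b)$. This is the last entry of the list of $b$ in $H$, and hence $b$ is behind.

It follows from Lemma \ref{lem:frozen} that the agents who are ahead in $N$ form a nonempty subset $A'$ of $A$. By Lemma \ref{lem:blocking}, $N$ has a blocking pair $(a,b)$ with $a\in A\setminus A'$ and $b\in B$. Neither member is ahead, contrary to Theorem \ref{thm:sigma}(a). \qed
\end{proof}

We can now bound the length of the path.

\begin{theorem}\label{thm:pi}
Let $M_0$ be a matching and $S$ a stable matching of a marriage or roommates instance with strict preferences. Put $s=|S|$ and $d=|S\setminus M_0|$. In $O(|V|+|E|)$ time, Algorithm $\pi$ computes a path from $M_0$ to a stable matching $S'$ with $|S'\setminus M_0|\le d$. The length of the path is at most
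\[ f(s,d)=\fl{d/2}+\min\{s,\fl{3d/2}\}\ \le\ \min\{\fl{3s/2},\,2d\}. \]
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:retarget} and \ref{lem:second}, the path ends in $S'$, which has the stated properties. The running time follows from Lemma \ref{lem:time} and that of the GS algorithm.

Let $o_1,g_1$ and $o_2,g_2$ be the numbers of opening and target moves at lines (1) and (5). Since $|T|=k$, Theorem \ref{thm:sigma}(b) gives
\[ o_1\le\frac{d-k}{2},\qquad g_1\le\min\{s,\,d+o_1\}-k,\qquad o_2\le\frac k2,\qquad g_2\le k. \]
Hence $o_1+o_2\le\fl{d/2}$ and $g_1+g_2\le\min\{s,\,d+\fl{d/2}\}$. \qed
\end{proof}

\begin{theorem}\label{thm:marriage}
In a marriage instance with strict preferences, $m\ge1$ men and $w\ge m$ women, every matching has a path to stability of length at most $\fl{3m/2}$. If $w=m$, it has one of length at most $\fl{(3m-1)/2}$.
\end{theorem}
\begin{proof}
Run Algorithm $\pi$ with any stable matching $S$. Since $s\le m$, Theorem \ref{thm:pi} gives the first bound, and also the second when $s<m$.

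Let $s=m=w$, so that $S$ is perfect. If $k=0$, then $o_2=0$, and $o_1<m/2$ by Theorem \ref{thm:sigma}(c). If $k>0$, then $o_1\le(m-k)/2$, and $o_2<k/2$ by Theorem \ref{thm:sigma}(c) applied to $H$ and $T$. In both cases $o_1+o_2\le\fl{(m-1)/2}$. Adding $g_1+g_2\le m$ gives the second bound. \qed
\end{proof}

In the example of Section \ref{sec:model}, line (4) gives $T=\{(m_1,w_1),(m_2,w_3),(m_3,w_2)\}$. For this target $m_2$ is settled, so $(m_2,w_1)$ is an opening pair. It is followed by the target moves $(m_3,w_2)$, $(m_1,w_1)$ and $(m_2,w_3)$.

\subsection{An Efficient Implementation for Marriage Instances}
When $w$ is much larger than $m$, most of the edges need not be read. As in \cite{gh}, it is enough to look at the first $m$ choices of each man.

\begin{corollary}
Given the preference lists and rank tables in memory, a path as in Theorem \ref{thm:marriage} can be computed in $O(m^2+w)$ time.
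\end{corollary}
\begin{proof}
Keep the pairs of $M_0$ and the first $m$ edges of every man (all of them if his list is shorter). At most $m(m+1)$ edges remain. One bucket sort of these edges, by the rank of the man in the woman's list, builds the women's reduced lists in $O(m^2+w)$ time. Run the GS algorithm and Algorithm $\pi$ on the reduced instance.

Every move made is also a move in the original instance. A man who lost an edge ends with one of his first $m$ choices. Otherwise one of these women would be single, because there are only $m-1$ other men, and she would block with him in the reduced instance. So no deleted edge blocks the final matching. \qed
\end{proof}

\section{Lower Bounds}
Let $c\ge0$, and let $F_1,\ldots,F_h$ be sets whose union is $\{1,\ldots,c\}$. Let $\tau$ be the least number of these sets that cover $\{1,\ldots,c\}$. For each element $j$, create a \emph{block} with men $p_j,p'_j$ and women $q_j,q'_j$. For each set $F_i$, create a woman $x_i$ and a man $y_i$. The lists are given in Fig.~\ref{fig:lower}. Let
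\begin{align*}
M_0&=\{(p_j,q'_j),(p'_j,q_j):1\le j\le c\}\cup\{(y_i,x_i):1\le i\le h\},\\
S&=\{(p_j,q_j),(p'_j,q'_j):1\le j\le c\}\cup\{(y_i,x_i):1\le i\le h\}.
\end{align*}
We call this the \emph{basic instance}. The \emph{unbalanced instance} is obtained by taking $h=1$ and deleting the man $y_1$.

\begin{figure}[t]
\centering
\begin{tabular}{l|l@{\qquad\qquad}l|l}
$p_j$ & \ $q_j,\ [x_i: j\in F_i],\ q'_j$ & $q_j$ & \ $p'_j,\ p_j$\\
$p'_j$ & \ $q'_j,\ q_j$ & $q'_j$ & \ $p_j,\ p'_j$\\
$y_i$ & \ $x_i$ & $x_i$ & \ $[p_j: j\in F_i],\ y_i$
\end{tabular}
\caption{The basic instance. Agents in brackets appear in any strict order.}\label{fig:lower}
\end{figure}

Either instance may be padded with women who have empty lists, and with \emph{couples}. A couple is a man and a woman who list only each other. It is added to $S$, and in $M_0$ its members are either matched to each other or both single. Let $r$ be the number of couples that start single. Finally, we make all lists complete by appending the missing agents of the other side in any order.

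\begin{lemma}\label{lem:cover}
In these instances $S$ is the only stable matching. A shortest path to stability from $M_0$ has length $3c+\tau+r$ in the basic instance, and $3c+r$ in the unbalanced instance.
\end{lemma}
\begin{proof}
Every man has his first choice in $S$, so $S$ is stable. Let $S^*$ be any stable matching. A woman who is matched in $S$ is the first choice of her partner there, so she is at least as well off in $S^*$. Hence $S^*$ contains every couple and matches $q_j,q'_j$ to $p_j,p'_j$ in some order. In the basic instance it must then match each $x_i$ to $y_i$, and in the unbalanced instance no man is left for $x_1$. If $S^*$ contained $(p_j,q'_j)$, then $(p_j,x_i)$ would block it for any $i$ with $j\in F_i$. So $S^*=S$.

Consider any path from $M_0$ to $S$. It must satisfy the $2c$ target pairs of the blocks and the $r$ single couples. For each $j$, consider the first satisfied pair that has a member in block $j$. Until then the block keeps its initial pairs, so both of its women have their first choices. The man $p'_j$ could improve only with $q'_j$, and $p_j$ only with $q_j$ or with some $x_i$ such that $j\in F_i$. The satisfied pair is therefore $(p_j,x_i)$ with $j\in F_i$. This gives $c$ further moves, and the sets $F_i$ that occur in them form a cover. In the basic instance, $(y_i,x_i)$ has to be satisfied later for each of these sets, which gives at least $\tau$ more moves.

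Conversely, take a cover of size $\tau$ and assign each element $j$ to a set $F_i$ of the cover that contains it. For $j=1,\ldots,c$, satisfy $(p_j,x_i)$, $(p'_j,q'_j)$ and $(p_j,q_j)$ in this order. The first pair blocks because $x_i$ is single or matched to $y_i$. Each of the other two joins a man with his first choice, who has just become single. After the third move $x_i$ is single. At the end, satisfy the single couples and, in the basic instance, the $\tau$ broken pairs $(y_i,x_i)$. \qed
\end{proof}

\begin{theorem}\label{thm:tight}
The bound $f(s,d)$ of Theorem \ref{thm:pi} is tight for all $0\le d\le s$, and the bounds of Theorem \ref{thm:marriage} are tight for all $1\le m\le w$ in the sense that (\ref{eq:main}) holds. In each case the bound is attained by a marriage instance with complete lists and a unique stable matching.
\end{theorem}
\begin{proof}
Let $c=\fl{d/2}$ and $r=d-2c$. If $d<s$, take the basic instance for a partition of $\{1,\ldots,c\}$ into $h=\min\{c,s-d\}$ nonempty sets. Add $r$ single couples and $s-d-h$ matched couples. There are $s$ men and $s$ women, and $|S\setminus M_0|=d$. By Lemma \ref{lem:cover}, a shortest path has length
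\[ 3c+h+r=c+\min\{d+c,\,s\}=f(s,d). \]
If $d=s$, take the unbalanced instance with $r$ single couples. It has $s$ men and $s+1$ women, and a shortest path has length $3c+r=f(s,s)$.

For $w>m$, use $s=d=m$ and add $w-m-1$ women. This gives $f(m,m)=\fl{3m/2}$. For $w=m\ge3$, use $s=m$ and $d=m-1$, which gives $f(m,m-1)=\fl{(3m-1)/2}$. For $w=m\le2$, an instance of $m$ single couples needs $m=\fl{(3m-1)/2}$ moves. \qed
\end{proof}

We next show that the earlier quadratic bounds cannot be improved by more than a constant factor with their own moves. The instance is a cyclic one, of the kind commonly used to make the GS algorithm slow.

\begin{theorem}\label{thm:quadratic}
For every $m\ge1$ there is an instance with $m$ men, $m+1$ women and complete lists, and a matching from which steps of kinds (i) and (ii) need exactly $m^2$ steps to reach stability. The same holds for best responses of women, which are the steps of kind (ii).
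\end{theorem}
\begin{proof}
Number the men and the women from $0$. For $0\le t<m(m+1)$, let $e_t$ be the pair of man $t\bmod m$ and woman $t\bmod(m+1)$. Every pair occurs exactly once. Men prefer pairs of larger index, and women prefer pairs of smaller index. For $0\le t\le m^2$, the matching $N_t=\{e_t,\ldots,e_{t+m-1}\}$ covers all men and leaves one woman single.

A man prefers $e_j$ to his pair in $N_t$ exactly when $j\ge t+m$, and no matched woman prefers such a pair to her own. So $N_{m^2}$ is stable. For $t<m^2$, all blocking pairs of $N_t$ contain the single woman, and her best one is $e_{t+m}$. No step of kind (i) is available, and the only step of kind (ii) leads to $N_{t+1}$. The path from $N_0$ is thus forced and has length $m^2$. \qed
\end{proof}

\section{Shortest Paths in a Given Instance}
The preceding results concern the worst case. For a particular input, the exact length is hard to compute.

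\begin{theorem}\label{thm:hard}
Given a marriage instance, a matching $M_0$ and an integer $t$, it is NP-complete to decide whether $M_0$ has a path to stability of length at most $t$. This holds even if the lists are complete, $M_0$ is perfect and the stable matching is unique.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:marriage}, a shortest path is a certificate of polynomial size. Deciding whether $\tau\le z$ for given sets and a given integer $z$ is the NP-complete Set Cover problem \cite{karp}. By Lemma \ref{lem:cover}, $\tau\le z$ holds if and only if the basic instance without padding has a path of length at most $3c+z$. \qed
\end{proof}

On the other hand, Algorithm $\pi$ is within a factor of two of the optimum if its first target is chosen well. Let $d^*$ be the minimum of $|S\setminus M_0|$ over all stable matchings $S$. Since these all have the same size, a minimizer shares as many pairs with $M_0$ as possible.

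\begin{theorem}\label{thm:approx}
For a marriage instance and a matching $M_0$, one can compute in polynomial time a path to stability that is at most twice as long as a shortest one and ends in a stable matching $S'$ with $|S'\setminus M_0|=d^*$.
\end{theorem}
\begin{proof}
A stable matching of minimum total edge cost can be found in polynomial time by linear programming \cite{rothblum}, as in Algorithm $\delta$ of \cite{gh}. Give cost $0$ to the pairs of $M_0$ and cost $1$ to all other pairs, and run Algorithm $\pi$ with the resulting target. By Theorem \ref{thm:pi}, the path has at most $2d^*$ moves, and $|S'\setminus M_0|\le d^*$. A move creates only one pair, so every path to stability has at least $d^*$ moves. \qed
\end{proof}

\section{Conclusions and Future Work}
For strict preferences, we have determined how many blocking pairs must be satisfied in the worst case to stabilize a matching. The answer is $\fl{(3n-1)/2}$ for $n$ men and $n$ women, and $\fl{3m/2}$ for $m$ men and more than $m$ women.

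Two questions remain. How long is a shortest path in the worst case if every satisfied pair must be the best blocking pair of at least one of its members, who may be on either side? Can the factor $2$ in Theorem \ref{thm:approx} be reduced? Our distance counts pairs rather than ranks, so the question of \cite{gh} on finding the closest stable proposal vector in $O(n^2)$ time is not settled here.

\end{document}
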